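# Optimal Graph Estimation From Non-Gaussian Multi-attribute Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of the $p$ nodes of a network carries $k$ measurements, the edges correspond to the non-zero $k\times k$ blocks of a precision matrix. For data with sub-Gaussian coordinates, Kolar, Liu and Xing recovered the graph from $n$ observations under an irrepresentable condition, provided that the squared Frobenius norms of these blocks are at least of order $k^2\log(pk)/n$. They asked whether their requirement can be lowered. We show that, under their tail assumption and throughout their range of sample sizes, the optimal threshold for precision matrices with bounded block row sums is
$$\frac{k^{3/2}\sqrt{\log p}+k\log(ek)\log p}{n}.$$
A polynomial-time estimator attains this threshold without an irrepresentable condition, and no estimator improves on it even when that condition holds. We also determine the threshold for sub-Gaussian node vectors and for coordinates with any number $\beta\ge4$ of finite moments.

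**Keywords**: Graphical model selection; Heavy tails; Minimax lower bound; Multi-attribute data; Partial canonical correlation.

## 1. Introduction

A node of a network often stands for several measurements, such as the voxels of a brain region or the genes of a pathway. These measurements can be numerous, and they are seldom Gaussian. We study how strong an interaction must be before it can be found, as a function of the number of attributes and of their tails.

Let $X=(X_1^T,\dots,X_p^T)^T$, with $X_a\in\mathbb R^k$, have mean zero, covariance $\Sigma\succ0$ and precision matrix $\Omega=\Sigma^{-1}$. The graph $G$ joins $a\ne b$ when the block $\Omega_{ab}$ is non-zero, that is, when $X_a$ and $X_b$ have non-zero partial canonical correlation. For Gaussian $X$ this is the Markov graph. Suppose that every block row of $\Omega$ has at most $s$ non-zero blocks and that $\|\Omega_{ab}\|_F\ge\kappa$ on every edge. We wish to recover $G$ from $n$ independent copies of $X$.

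Kolar, Liu and Xing (2012, Proposition 1) analysed a group-penalized likelihood estimator. They assume sub-Gaussian coordinates and a block version of the irrepresentable condition of Ravikumar et al. (2011). Apart from model-dependent constants, their conditions for exact recovery are
$$n\gtrsim s^2k^2\log(pk),\qquad n\kappa^2\gtrsim k^2\log(pk).\tag{1}$$
They ask whether the sample size can be improved as for the group Lasso, where the group size and the logarithm of the number of groups enter additively (Lounici et al., 2011). The literal analogue would be $k^2+\log p$.

Later work on multi-attribute graphs has concentrated on Gaussian data. Du and Ghosal (2017) use penalized regression, and Xia, Cai and Cai (2018) test submatrices of $\Omega$ by sums of squares. Tugnait (2025) studies sparse-group and non-convex penalties, either under irrepresentability or through a global error bound that needs $n\gg kp$. For scalar Gaussian nodes, Misra, Vuffray and Lokhov (2020) remove all conditioning assumptions by exhaustive search. In simpler Gaussian problems, a group can be detected well before it can be estimated; see Ramdas et al. (2016) for one cross-covariance matrix and Butucea et al. (2023) for the sequence model. To our knowledge, the optimal threshold under the tail assumption behind (1) has not been determined.

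We find that it depends on the tails as follows, when the block row sums of $\Omega$ are bounded.

| Assumption on each node | Optimal order of $n\kappa^2$ |
|---|---|
| sub-Gaussian in every direction | $k\log p$ |
| sub-Gaussian coordinates, as in (1) | $k^{3/2}\sqrt{\log p}+k\log(ek)\log p$ |
| coordinates with $\beta\ge4$ moments | $k^{3/2}\sqrt{\log p}+k^{\beta/(\beta-2)}\log p$ |

Our contributions are the following. (i) We give a polynomial-time estimator that attains all three thresholds without irrepresentability. For sub-Gaussian coordinates it needs $n\gtrsim s^2k\log^4(ek)\log p$, so both conditions in (1) are improved. (ii) We give a simpler estimator with no restriction on the degree, which for sub-Gaussian coordinates needs $n\kappa^2\gtrsim k^2+k\log(ek)\log p$. (iii) We prove lower bounds matching the table. Thus an additive improvement of (1) is possible, but $k^2+\log p$ is not attainable when $k\to\infty$ and $\log p\gg k/\log k$.

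## 2. Methodology

An estimate of a $k\times k$ block typically has squared error of order $k^2/n$, which can be far above the thresholds in the table. We therefore construct two estimates of each block and use their inner product. Independent errors largely cancel in this product. A shared bias does not cancel, and we remove it by iteration.

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|Z\|_{L_r}=(\mathbb E|Z|^r)^{1/r}$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $p\ge3$, $\tau>2$ and $q=\tau\log p$.

Our structural assumption is that, for every node $a$,
$$\Sigma_{aa}\preceq I,\qquad \sum_b\|\Omega_{ab}\|\le M,\qquad \#\{b:\Omega_{ab}\neq0\}\le s.\tag{A1}$$
The first condition fixes the scale and forces $M\ge1$. The tails enter through numbers $v\ge1$, $w$ and $\mu$ such that, for every $a$,
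$$\mathbb E\|X_a\|^4\mathbf 1\{\|X_a\|^2>v\}\le v,\qquad \mathbb E\langle X_a,X_a'\rangle^4\le w^2,\qquad \mathbb E\|X_a\|^4\le\mu,\tag{A2}$$
where $X'$ is an independent copy of $X$. These conditions involve only the marginal law of each node.

For $\gamma\ge1$ we consider three tail classes, each with associated quantities $v_*$ and $w_*$.

- **(T1)** $\|\langle z,X_a\rangle\|_{L_r}\le\gamma\sqrt r$ for all $a$, all unit vectors $z$ and all $r\ge2$. Put $v_*=w_*=k$.
- **(T2)** Every coordinate of $X$ has $L_r$ norm at most $\gamma\sqrt r$ for all $r\ge2$. Put $v_*=k\log(ek)$ and $w_*=k^{3/2}$.
- **(T3)** Every coordinate of $X$ has $L_\beta$ norm at most $\gamma$, for a given $\beta\ge4$. Put $v_*=k^{\beta/(\beta-2)}$ and $w_*=k^{3/2}$.

Under (A1), the tail assumption of Kolar, Liu and Xing implies (T2), with $\gamma$ multiplied by an absolute constant.

**Lemma 1.** *Under (A1) and any of (T1)–(T3), condition (A2) holds with $v=C\gamma^4v_*$, $w=C\gamma^4(w_*+v_*)$ and $\mu=16\gamma^4k^2$.*

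### 2.2 Approximate Inversion of a Truncated Covariance

Given a batch $x_1,\dots,x_m$ and a level $\ell\ge2$, define
$$R=\sqrt{vm/\ell},\qquad \tilde x_{i,a}=x_{i,a}\mathbf 1\{\|x_{i,a}\|^2\le R\},\qquad S=\frac1m\sum_{i=1}^m\tilde x_i\tilde x_i^T.\tag{2}$$
We obtain an approximate inverse $W$ of $S$ by solving, for each block row $b$, the convex program
$$\text{minimize }\ \max_c\|(WS-I)_{bc}\|\qquad\text{subject to }\ \sum_c\|W_{bc}\|\le M.\tag{3}$$
This is a block variant of CLIME (Cai, Liu and Luo, 2011). Truncation is a standard device for heavy tails (Minsker, 2018), and Avella-Medina et al. (2018) combine robust covariance estimates with CLIME-type programs for scalar nodes.

### 2.3 Paired Refinement

Let $\theta>0$ be a tuning parameter and $T=1+\lceil\log_2k\rceil$. For $t=0,\dots,T$ set
$$m_t=\Big\lfloor\frac n8\Big(2^{t-T}+\frac1T\Big)\Big\rfloor,\qquad \ell_t=q+T-t,\qquad\theta_t=2^{T-t}\theta .$$
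Take one batch of size $m_0$ and two batches of size $m_t$ for each $t\ge1$, all disjoint. Their total size is at most $15n/16$. Applying (2) at level $\ell_t$ gives independent matrices $S^0$ and $S^{t,j}$, for $1\le t\le T$ and $j=1,2$. Let $W$ solve (3) with $S=S^0$.

For each node $a$, let $I_{\cdot a}$ be the $a$th block column of the identity, and proceed as follows.

1. Set $\Theta^{0,1}=\Theta^{0,2}=WI_{\cdot a}$.
2. Given $\Theta^{t,1},\Theta^{t,2}\in\mathbb R^{pk\times k}$, compute
$$\psi_b^t=\langle\Theta_b^{t,1},\Theta_b^{t,2}\rangle,\qquad U_t=\{b:\psi^t_b>\theta_t^2\}.$$
Let $\bar\Theta^{t,j}$ be $\Theta^{t,j}$ with the blocks outside $U_t$ set to zero.
3. If $t<T$, update
$$\Theta^{t+1,j}=\bar\Theta^{t,j}+W\big(I_{\cdot a}-S^{t+1,j}\bar\Theta^{t,j}\big),\qquad j=1,2,$$
and repeat Step 2 with $t+1$. If $t=T$, output $\hat\psi_{ba}=\psi_b^T$ for all $b$.

The estimate $\hat G$ joins $a\neq b$ when $\max(\hat\psi_{ab},\hat\psi_{ba})>\theta^2$. Appendix A gives the computational cost.

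Step 3 is a debiasing step in the sense of Javanmard and Montanari (2014). Repeating it on fresh data is related to higher-order bias correction (Robins et al., 2008) and to iterative hard thresholding (Blumensath and Davies, 2009), for which Ndaoud (2020) used geometrically decreasing thresholds. Inner products of independent estimates are familiar in high-dimensional testing (Chen and Qin, 2010; Kim and Ramdas, 2020). Here the two sequences are dependent, because they share the sets $U_t$. The main task of the analysis is to show that their errors still cancel.

## 3. Consistent Graph Identification

Our main result controls all the statistics $\hat\psi_{ba}$ at once. Proofs are collected in Appendix B.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Assume (A1), (A2) and*
$$n\ge C_1M^2s^2T^3vq,\qquad \theta^2\ge C_2M^4\,\frac{w\sqrt q+vq}{n}.$$
*Then, with probability at least $1-p^{2-\tau}$,*
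$$\big|\hat\psi_{ba}-\|\Omega_{ba}\|_F^2\big|\le\theta\|\Omega_{ba}\|_F+\theta^2/4\qquad\text{for all }a,b.\tag{4}$$
*On this event $\hat G$ has no false edges and contains every edge with $\|\Omega_{ab}\|_F>2\theta$. In particular, $\hat G=G$ if $\kappa>2\theta$.*

The degree can be removed from the conditions if $w\sqrt q$ is replaced by $\mu$.

**Proposition 3.** *Assume (A1), (A2) and $n\ge vq$. Compute (2) from the whole sample at level $q$, and let $W$ solve (3) with the Frobenius norm in the objective. For an absolute constant $C_3$, with probability at least $1-p^{2-\tau}$,*
$$\max_{a,b}\|W_{ab}-\Omega_{ab}\|_F\le\theta':=C_3M^2\sqrt{(\mu+vq)/n}.$$
*On this event, thresholding $\|W_{ab}\|_F$ at $\theta'$ recovers $G$ if $\kappa>2\theta'$, whatever the value of $s$.*

We next show that the rate of Theorem 2 cannot be improved. For each tail class put
$$\rho=w_*\sqrt{\log p}+v_*\log p .$$

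**Theorem 4.** *Fix one of (T1)–(T3), and let $\gamma\ge4$, $M\ge2$, $s\ge2$ and $n\ge v_*\log p$. For every estimator $\hat G$ there is a distribution in that class, satisfying (A1), such that*
$$\|\Omega_{ab}\|_F^2\ge\frac{\rho}{20n}\ \text{ on every edge},\qquad \mathbb P(\hat G\ne G)\ge\frac13 .$$
*The distribution can be chosen to have maximum degree at most one and to satisfy the irrepresentable condition of Kolar, Liu and Xing.*

Combining these results with Lemma 1, and taking $\tau=4$, gives the table in §1.

**Corollary 5.** *Fix one of (T1)–(T3), and let $\gamma\ge4$, $M\ge2$ and $s\ge2$. Suppose that either*

- *$n\gtrsim s^2v_*\log^3(ek)\log p$, or*
- *$n\gtrsim v_*\log p$ and $v_*\log p\ge k^2$.*

*Then the smallest $\kappa^2$ at which $G$ can be recovered with probability at least $3/4$, uniformly over the class under (A1), is of order $\rho/n$. This order is attained in polynomial time. The implied constants depend only on $\gamma$ and $M$.*

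Since $\log^4(ek)\le Ck$, the first case for (T2) covers the whole range of sample sizes in (1), up to constants. If $p$ is polynomial in $k$, the required squared signal falls from $k^2\log p/n$ to $k^{3/2}\sqrt{\log p}/n$. The rate $k^2\log p/n$ turns out to be the optimal one for four moments, at every degree.

This comparison counts only the powers of $k$ displayed in (1). The constants suppressed there involve two block norms, $\kappa_\Sigma$ and $\kappa_{\mathcal H}$, which grow with $k$. At $\Sigma=I$ they equal $\sqrt k$ and $k$, whereas $M=1$. Moreover, (A1) always holds with $M=\kappa_\Sigma\kappa_{\mathcal H}$ once the scale is fixed (Appendix B.6), so the row-sum bound is already implicit in the earlier result.

We do not claim that the powers of $M$, or the factor $s^2T^3$ in the sample size, are optimal. The tuning uses bounds on $M$, $v$ and $w$. Finally, Theorem 4 does not apply to the subclass of jointly Gaussian laws, although for (T1) its proof uses nodes that are each exactly $N(0,I)$.

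## 4. Interpreting Edges

The statistics $\hat\psi_{ba}$ also measure edge strength. Writing $x=\|\Omega_{ba}\|_F$, inequality (4) reads $(x-\theta/2)^2-\theta^2/2\le\hat\psi_{ba}\le(x+\theta/2)^2$. Hence
$$\max_{a,b}\Big|\max(\hat\psi_{ba},0)^{1/2}-\|\Omega_{ba}\|_F\Big|\le2\theta,$$
with no minimum signal assumption. The partial canonical correlations of $X_a$ and $X_b$ are the singular values of $\Omega_{aa}^{-1/2}\Omega_{ab}\Omega_{bb}^{-1/2}$. Since $I\preceq\Omega_{aa}\preceq MI$, their sum of squares lies between $M^{-2}\|\Omega_{ab}\|_F^2$ and $\|\Omega_{ab}\|_F^2$. Corollary 5 therefore also holds when edges are measured by this sum.

## Appendix A. Complexity Analysis

Forming the matrices (2) takes $O(np^2k^2)$ operations. Each of the $p$ problems (3) is a semidefinite program of size polynomial in $pk$. A feasible point whose objective is within $n^{-1/2}$ of the optimum suffices, since this changes only absolute constants in the proofs. One update for one node takes $O(p^2k^3)$ operations, so the whole refinement takes $O(Tp^3k^3)$.

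## Appendix B. Technical Proofs

### B.1 Proof of Lemma 1

Write $Z=X_a$. If $r\ge4$ and $\big\|\|Z\|^2\big\|_{L_{r/2}}\le B$, then $v_0=B^{r/(r-2)}$ satisfies
$$\mathbb E\|Z\|^4\mathbf 1\{\|Z\|^2>v_0\}\le B^{r/2}v_0^{2-r/2}=v_0 .$$
The first condition in (A2) then holds for every $v\ge v_0$.

Under (T3), take $r=\beta$ and, by Minkowski's inequality, $B=\gamma^2k$. In the other two classes take $r=4+2\log k$, so that $k^{2/(r-2)}\le e$ and $r^{2/(r-2)}\le4$. Under (T2) we may take $B=\gamma^2rk$. Under (T1), let $g\sim N(0,I_k)$ be independent of $Z$. Then
$$\mathbb E\|Z\|^r\,\mathbb E|g_1|^r=\mathbb E|\langle g,Z\rangle|^r\le(\gamma\sqrt r)^r\,\mathbb E\|g\|^r .$$
Since $\|g_1\|_{L_r}\ge\sqrt r/C$ and $\big\|\|g\|\big\|_{L_r}\le C\sqrt{k+r}$, we may take $B=C\gamma^2k$. In all three cases $v_0\le C\gamma^4v_*$. Minkowski's inequality also gives $\mathbb E\|Z\|^4\le16\gamma^4k^2$.

It remains to find $w$. Under (T1), conditioning on $Z'$ gives $\mathbb E\langle Z,Z'\rangle^4\le16\gamma^4\mathbb E\|Z'\|^4\le(16\gamma^4k)^2$. In general,
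$$\mathbb E\langle Z,Z'\rangle^4\le\mathbb E\|Z\|^2\|Z'\|^2\langle Z,Z'\rangle^2=\|A_\infty\|_F^2,\qquad A_x:=\mathbb E\|Z\|^2ZZ^T\mathbf 1\{\|Z\|^2\le x\}.$$
The inequality $2yy'\le y^2+y'^2$, symmetry and $\Sigma_{aa}\preceq I$ give
$$\|A_x\|_F^2\le\mathbb E\|Z\|^4\mathbf 1\{\|Z\|^2\le x\}\langle Z,Z'\rangle^2\le\mathbb E\|Z\|^6\mathbf 1\{\|Z\|^2\le x\}.$$
Under (T2), or (T3) with $\beta\ge6$, this yields $\|A_\infty\|_F^2\le(6\gamma^2k)^3$. Under (T3) with $\beta<6$, it yields $\|A_{v_0}\|_F^2\le v_0^{3-\beta/2}B^{\beta/2}=v_0^2$. In that case also $\|A_\infty-A_{v_0}\|_F\le\operatorname{tr}(A_\infty-A_{v_0})\le v_0$, so $\|A_\infty\|_F\le2v_0$. ∎

### B.2 Concentration of the Truncated Covariance

**Lemma 6.** *Assume (A1) and (A2). Let $S$ be given by (2) with $\ell\ge2$ and $m\ge v\ell$, and let $Z=S_{cd}-\Sigma_{cd}$ for some nodes $c,d$.*

*(a) For $2\le r\le\ell$ and a fixed matrix $H$, $\ \|\langle Z,H\rangle\|_{L_r}\le C\sqrt{v\ell/m}\,\|H\|_F$.*

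*(b) Let $Z'$ be any such block computed from an independent batch, with parameters $m',\ell'$. Let $L$ be a linear map on $\mathbb R^{k\times k}$ with $\|LH\|_F\le\|H\|_F$ for all $H$. For $2\le r\le\min(\ell,\ell')$,*
$$\|\langle Z,LZ'\rangle\|_{L_r}\le C\Big(\frac{w\sqrt\ell+v\ell}{m}\Big)^{1/2}\Big(\frac{w\sqrt{\ell'}+v\ell'}{m'}\Big)^{1/2}.$$

*(c) For $y\ge\ell$, $\ \mathbb P\big(\|Z\|>Cy\sqrt{v/(m\ell)}\big)\le2ke^{-y}$.*

*(d) $\mathbb P\big(\|Z\|_F>C\sqrt{(\mu+v\ell)/m}\big)\le e^{-\ell}$.*

*Proof.* Let $z$ be a unit vector. Considering whether $\max(\|X_c\|^2,\|X_d\|^2)$ exceeds $v$, we get
$$\|X_d\|^2\langle z,X_c\rangle^2\le v\langle z,X_c\rangle^2+\sum_{e\in\{c,d\}}\|X_e\|^4\mathbf 1\{\|X_e\|^2>v\}.$$
Taking expectations, and using $\langle H,X_cX_d^T\rangle^2\le\|X_d\|^2\|H^TX_c\|^2$, gives
$$\mathbb E\|X_d\|^2X_cX_c^T\preceq3vI,\qquad\mathbb E\langle H,X_cX_d^T\rangle^2\le3v\|H\|_F^2.\tag{5}$$

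Let $Y=\tilde X_c\tilde X_d^T$ be the truncated product, so that $\|Y\|_F\le R$. Write $Z=\xi+B$, where $\xi=m^{-1}\sum_i(Y_i-\mathbb EY)$ and $B=\mathbb EY-\Sigma_{cd}$. Since $R\ge v$, each node is truncated with probability at most $v/R^2=\ell/m$. By (5) and the Cauchy–Schwarz inequality,
$$\|B\|_F\le\sqrt{6v\ell/m}.\tag{6}$$

(a) Bernstein's inequality in moment form gives
$$\|\langle\xi,H\rangle\|_{L_r}\le C\big(\sqrt{vr/m}+Rr/m\big)\|H\|_F\le C\sqrt{v\ell/m}\,\|H\|_F.\tag{7}$$
Adding (6) proves the claim.

(b) By (6) and (7), the three terms of $\langle\xi+B,L(\xi'+B')\rangle$ that contain $B$ or $B'$ have $L_r$ norm at most $Cv\sqrt{\ell\ell'/(mm')}$.

For the remaining term we use Theorem 3.3 of Giné, Latała and Zinn (2000), in its integrated form. Let $(Y_i)_{i\le m}$ and $(Y'_j)_{j\le m'}$ be independent i.i.d. samples, and let $h$ be a bounded kernel with mean zero in each argument separately. Then, for $r\ge2$,
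$$\Big\|\sum_{i,j}h(Y_i,Y_j')\Big\|_{L_r}\le C\big(r^{1/2}a_1+ra_2+r^{3/2}a_3+r^2a_4\big),$$
where
$$a_1^2=mm'\,\mathbb Eh^2,\qquad a_2=\sqrt{mm'}\sup_{\mathbb Ef^2,\,\mathbb Eg^2\le1}\mathbb E\,h(Y,Y')f(Y)g(Y'),$$
$$a_3^2=\max\Big\{m\sup_{y'}\mathbb Eh(Y,y')^2,\ m'\sup_y\mathbb Eh(y,Y')^2\Big\},\qquad a_4=\sup|h| .$$
Unequal sample sizes are covered by padding with zero kernels.

Take $h(y,y')=\langle y-\mathbb EY,L(y'-\mathbb EY')\rangle$, and let $\Gamma,\Gamma'$ be the covariance operators of $Y,Y'$. The operator $\Gamma$ is dominated by the second-moment operator of $X_cX_d^T$, so
$$\|\Gamma\|_F^2\le\mathbb E\langle X_c,X_c'\rangle^2\langle X_d,X_d'\rangle^2\le w^2,$$
and likewise for $\Gamma'$. Hence $\mathbb Eh^2=\operatorname{tr}(\Gamma L\Gamma'L^*)\le w^2$. By (5), $\|\Gamma\|,\|\Gamma'\|\le3v$, so $a_2\le3v\sqrt{mm'}$. Since $R^2\le vm/r$ and $R'^2\le vm'/r$,
$$a_3^2\le12v\max(mR'^2,m'R^2)\le12v^2mm'/r,\qquad a_4\le4RR'\le4v\sqrt{mm'}/r .$$
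Therefore $\|\langle\xi,L\xi'\rangle\|_{L_r}\le C(w\sqrt r+vr)/\sqrt{mm'}$, which proves (b).

(c) The matrices $Y_i-\mathbb EY$ have norm at most $2R$. By (5), both of their matrix variances have norm at most $3v$. The rectangular matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives $\|\xi\|\le C(\sqrt{vy/m}+Ry/m)$ with probability at least $1-2ke^{-y}$. For $y\ge\ell$, these two terms and (6) are each at most $Cy\sqrt{v/(m\ell)}$.

(d) The variable $F=m\|\xi\|_F$ is the supremum, over $\|H\|_F\le1$, of a centred empirical process. Its summands are bounded by $2R$ and have variance at most $3v$. Bousquet's (2002) inequality gives, with probability at least $1-e^{-\ell}$,
$$F\le\mathbb EF+\sqrt{2\ell(3mv+4R\,\mathbb EF)}+2R\ell/3\le2\,\mathbb EF+C\sqrt{mv\ell}.$$
Now use $\mathbb EF\le\sqrt{m\mu}$ and (6). ∎

### B.3 Proof of Theorem 2

Put $\epsilon=1/160$. For $C_1$ large enough, the batch parameters satisfy
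$$m_t\ge\frac n{16}\max\Big(2^{t-T},\frac1T\Big),\qquad \ell_t\le q\min(2^{T-t},2T),\qquad m_t\ge v\ell_t.\tag{8}$$

**Step 1: a contraction event.** Apply Lemma 6(c) with $y=4Tq$. By (8), the deviation level there is at most $\lambda=C\sqrt{T^3vq/n}$ for every batch. Let $\mathcal A$ be the event that $\|S_{cd}-\Sigma_{cd}\|\le\lambda$ for all $c,d$ and all $2T+1$ batches. Since $2k\le2^T$ and $q\ge2$,
$$\mathbb P(\mathcal A^c)\le(2T+1)p^2\,2^Te^{-4Tq}\le p^2e^{-q}/2 .$$

From now on we condition on batch $0$ and assume that it meets its requirement in $\mathcal A$. Thus $W$ is fixed. The matrix $\Omega$ is feasible in (3), with objective at most $M\lambda$. Hence the blocks of $I-WS^0$ have norm at most $M\lambda$, and those of $I-W\Sigma$ have norm at most $2M\lambda$. Put $D^{t,j}=I-WS^{t,j}$ and $\delta=3M\lambda$. Then, for $C_1$ large enough,
$$\max_{b,c}\|D^{t,j}_{bc}\|\le\delta\ \text{ on }\mathcal A,\qquad s\delta\le\epsilon.\tag{9}$$

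**Step 2: the error recursion.** Fix $a$. Let $\omega=\Omega I_{\cdot a}$, $N=\{c:\omega_c\ne0\}$ and $\Delta^{t,j}=\Theta^{t,j}-\omega$. Define
$$\eta^{0,j}=(W\Sigma-I)\omega,\qquad\eta^{t,j}=W(\Sigma-S^{t,j})\omega\quad(t\ge1).$$
Since $I_{\cdot a}=\Sigma\omega$, the algorithm gives
$$\Delta^{0,j}=\eta^{0,j},\qquad \Delta^{t,j}=\eta^{t,j}+D^{t,j}(\bar\Theta^{t-1,j}-\omega).\tag{10}$$
Call round $t$ *accurate* if
$$\big|\psi_b^t-\|\omega_b\|_F^2\big|\le\theta_t\|\omega_b\|_F+\theta_t^2/4\qquad\text{for all }b .$$
If round $t$ is accurate, then
$$\{c:\|\omega_c\|_F>2\theta_t\}\subseteq U_t\subseteq N.\tag{11}$$
Since $kT^3\le C4^T$, for $C_2$ large enough we have
$$\|\eta_b^{0,j}\|_F\le2\sqrt k\,M^2\lambda\le C2^TM^2\sqrt{vq/n}\le\epsilon\theta_0.\tag{12}$$
So round $0$ is accurate. Whenever round $t-1$ is accurate, (10) and (11) give
$$\Delta_b^{t,j}=\eta_b^{t,j}+\sum_{c\in U_{t-1}}D^{t,j}_{bc}\Delta_c^{t-1,j}-\sum_{c\in N\setminus U_{t-1}}D^{t,j}_{bc}\,\omega_c.\tag{13}$$

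**Step 3: an expansion that does not involve the selected sets.** For sequence $j$, we define the *sources* at time $u$ and node $c$. One source is $Q=\eta_c^{u,j}$, with weight $\sigma(Q)=\epsilon\theta_u$. If $\|\omega_c\|_F\le2\theta_u$, there is a second source $Q=-\omega_c$, with weight $\sigma(Q)=2\theta_u$.

For $t\ge1$, let $\mathcal F^j_{t,b}$ be the indexed family consisting of $\eta_b^{t,j}$ and all products
$$F=KQ,\qquad K=D^{t,j}_{bc_1}D^{t-1,j}_{c_1c_2}\cdots D^{t-i+1,j}_{c_{i-1}c_i}.$$
Here $1\le i\le t$, the nodes $c_1,\dots,c_i$ lie in $N$, and $Q$ is a source at time $t-i$ and node $c_i$. Give this product the weight $\sigma(F)=\delta^i\sigma(Q)$. The term $\eta_b^{t,j}$ corresponds to $i=0$ and $K=I$. By (9) and $\theta_{t-i}=2^i\theta_t$,
$$\sum_{F\in\mathcal F_{t,b}^j}\sigma(F)\le\epsilon\theta_t+\sum_{i\ge1}(s\delta)^i\,3\cdot2^i\theta_t\le8\epsilon\theta_t=\frac{\theta_t}{20}.\tag{14}$$

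If rounds $0,\dots,t-1$ are accurate, iterating (13) and using (11) shows that $\Delta_b^{t,j}$ is the sum of a subfamily of $\mathcal F^j_{t,b}$. The sets $U_0,\dots,U_{t-1}$ determine which terms occur, but the terms themselves do not depend on these sets. It therefore suffices to bound
$$Y^j_{t,b}=\mathbf 1_{\mathcal A}\sum_{F\in\mathcal F^j_{t,b}}|\langle F,\omega_b\rangle|,\qquad Y_{t,b}=\mathbf 1_{\mathcal A}\sum_{F\in\mathcal F^1_{t,b}}\ \sum_{F'\in\mathcal F^2_{t,b}}|\langle F,F'\rangle| .$$

**Step 4: moment bounds.** Let $r=\ell_t$. Let $Q$ and $Q'$ be sources of different sequences, at times $u,u'\le t$. We claim that, for fixed $k\times k$ matrices $H$ and $J$,
$$\|\langle Q,H\rangle\|_{L_r}\le\sigma(Q)\|H\|_F,\qquad\|\langle Q,JQ'\rangle\|_{L_r}\le\|J\|\,\sigma(Q)\sigma(Q').\tag{15}$$
The sources $-\omega_c$ and $\eta^{0,j}_c$ are fixed matrices. Their Frobenius norms are at most their weights, by definition and by (12), so the first inequality holds for them. Every other source has the form
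$$\eta_c^{u,j}=\sum_{d,e}W_{cd}(\Sigma-S^{u,j})_{de}\,\omega_e,\qquad\text{where }\sum_{d,e}\|W_{cd}\|\,\|\omega_e\|\le M^2 .$$
We have $r\le\ell_u$, and (8) gives
$$M^4\,\frac{w\sqrt{\ell_u}+v\ell_u}{m_u}\le16\cdot4^{T-u}M^4\,\frac{w\sqrt q+vq}{n}\le\frac{16\,\theta_u^2}{C_2}.$$
For $C_2$ large enough, Minkowski's inequality and Lemma 6(a) now give the first inequality in (15).

If one of the two sources is fixed, the second inequality follows from the first. Otherwise they come from independent batches. We then expand both and apply Lemma 6(b) to the maps $H\mapsto W_{cd}^TJW_{c'd'}H\omega_{e'}\omega_e^T$. The norms of these maps sum to at most $M^4\|J\|$, so (15) follows for $C_2$ large enough.

Now take $F=KQ\in\mathcal F^1_{t,b}$ and $F'=K'Q'\in\mathcal F^2_{t,b}$, where $K$ and $K'$ have $i$ and $i'$ factors. The pairs $(K,K')$ and $(Q,Q')$ use disjoint batches, so they are independent. By (9),
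$$\mathbf 1_{\mathcal A}\le\mathbf 1\{\|K\|\le\delta^i,\ \|K'\|\le\delta^{i'}\}.$$
Conditioning on $(K,K')$ and applying (15) with $J=K^TK'$ gives $\|\mathbf 1_{\mathcal A}\langle F,F'\rangle\|_{L_r}\le\sigma(F)\sigma(F')$. In the same way, $\|\mathbf 1_{\mathcal A}\langle F,\omega_b\rangle\|_{L_r}\le\sigma(F)\|\omega_b\|_F$ for a term $F$ of either sequence. Summing and using (14),
$$\|Y^j_{t,b}\|_{L_{\ell_t}}\le\frac{\theta_t\|\omega_b\|_F}{20},\qquad\|Y_{t,b}\|_{L_{\ell_t}}\le\frac{\theta_t^2}{400}.$$

**Step 5: conclusion.** By Markov's inequality, each of the three inequalities
$$Y^1_{t,b}\le\theta_t\|\omega_b\|_F/2,\qquad Y^2_{t,b}\le\theta_t\|\omega_b\|_F/2,\qquad Y_{t,b}\le\theta_t^2/4\tag{16}$$
fails with probability at most $10^{-\ell_t}$. The sum over all $a$, $b$ and $t$ is at most
$$3p^2\sum_{t=1}^T10^{-\ell_t}\le\tfrac{10}3\,p^210^{-q}\le p^2e^{-q}/2 .$$
After averaging over batch $0$, we find that $\mathcal A$ and all the inequalities (16) hold with probability at least $1-p^2e^{-q}=1-p^{2-\tau}$.

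On this event, suppose that rounds $0,\dots,t-1$ are accurate. By Step 3,
$$\big|\psi^t_b-\|\omega_b\|_F^2\big|=\big|\langle\omega_b,\Delta_b^{t,1}+\Delta_b^{t,2}\rangle+\langle\Delta_b^{t,1},\Delta_b^{t,2}\rangle\big|\le Y^1_{t,b}+Y^2_{t,b}+Y_{t,b}.$$
By (16), round $t$ is accurate. By induction round $T$ is accurate, which is (4). The statements about $\hat G$ follow from (11). ∎

### B.4 Proof of Proposition 3

By Lemma 6(d) and a union bound, with probability at least $1-p^{2-\tau}$ all blocks of $S-\Sigma$ have Frobenius norm at most $\lambda'=C\sqrt{(\mu+vq)/n}$. The feasible point $\Omega$ then has objective at most $M\lambda'$. Consequently $\|(W\Sigma-I)_{ac}\|_F\le2M\lambda'$ for all $a,c$. Since $W-\Omega=(W\Sigma-I)\Omega$, every block of $W-\Omega$ has Frobenius norm at most $2M^2\lambda'$. ∎

### B.5 Proof of Theorem 4

We use the standard second-moment method for mixtures. The random signs in the second construction follow the lower bound for uniformity testing of Paninski (2008).

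**Laws for a pair of nodes.** Let $J$ be a random label, and let $Z=Z(J)\in\mathbb R^k$ satisfy $\mathbb EZZ^T=I$. Let $f$ be a function of the label such that $|f|\le1$ and $A_f=\mathbb Ef(J)ZZ^T$ has norm at most $1/2$. Let $\xi$ be a random sign with $\mathbb E(\xi\mid J)=f(J)$, and let $\zeta$ be an independent uniform sign. Denote by $P_f$ the law of $(\zeta Z,\zeta\xi Z)$.

Both components have the law of $\zeta Z$, whatever $f$ is. The covariance of the pair has diagonal blocks $I$ and off-diagonal blocks $A_f$. Its inverse has diagonal blocks $(I-A_f^2)^{-1}$ and off-diagonal blocks $-A_f(I-A_f^2)^{-1}$. The block row sums of the inverse are thus at most $4/3+2/3=2$, and its off-diagonal block has Frobenius norm at least $\|A_f\|_F$.

**Reduction to testing.** Split the nodes into $\lfloor p/2\rfloor$ independent pairs. If $p$ is odd, the last node is an independent copy of $\zeta Z$. Under the null hypothesis every pair has law $P_0$, and $G$ is empty. Under the alternative, one uniformly chosen pair has law $P_f$, with $f$ drawn from a prior, and $G$ has one edge.

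All these models satisfy (A1) with $M=s=2$. Their connected components are complete graphs. The blocks of $\Sigma\otimes\Sigma$ that link the support of $\Omega$ to its complement therefore vanish, so the irrepresentable condition holds.

Revealing all the variables $J,\zeta,\xi$ can only increase the total variation distance between the hypotheses. Given the pair and $f$, the likelihood ratio is then $\prod_{i\le n}(1+\xi_if(J_i))$. Ratios for different pairs are independent under the null. With $f,f'$ independent draws from the prior, the chi-square divergence is thus
$$\chi^2=\frac{\mathbb E_{f,f'}(1+\mathbb E_Jff')^n-1}{\lfloor p/2\rfloor}.$$
Suppose that
$$\mathbb E_{f,f'}\exp(n\,\mathbb E_Jff')\le p^{1/8}.\tag{17}$$
Then $\chi^2\le3(p^{1/8}-1)/p\le3/8$, and the total variation distance is at most $\frac12\sqrt{3/8}<\frac13$. The two error probabilities of the test that rejects when $\hat G$ is non-empty sum to at least $2/3$. Hence $\mathbb P(\hat G\ne G)\ge1/3$ for one of the models. It remains to satisfy (17) with $\|A_f\|_F^2\ge\rho/(20n)$.

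**Class (T1).** Take $J=Z\sim N(0,I)$ and $f\equiv\eta$, where $\eta^2=\log p/(8n)\le1/8$. Then (17) holds and $A_f=\eta I$. Thus $\|A_f\|_F^2=k\log p/(8n)\ge\rho/(16n)$.

**Classes (T2) and (T3).** Let $\phi_1,\dots,\phi_k$ be the Hartley vectors, $\phi_i(j)=\cos(2\pi ij/k)+\sin(2\pi ij/k)$. They are orthogonal, have squared norm $k$, and have entries bounded by $\sqrt2$. Given $d\in\{1,k\}$ and $h\ge1$, put $\alpha=d/(2hk)\le1/2$. We use two kinds of labels.

- For $i\le d$, the heavy label $i$ has probability $1/(2hk)$ and gives $Z=\sqrt h\,\phi_i$.
- For $i\le k$, the light label $i$ has probability $(1-\alpha)/k$ and gives $Z=c_i\phi_i$, where $c_i^2=(1-\frac12\mathbf 1\{i\le d\})/(1-\alpha)\le2$.

Then $\mathbb EZZ^T=\sum_i\phi_i\phi_i^T/k=I$, and every coordinate of $Z$ satisfies
$$\|Z_j\|_{L_r}\le2+\sqrt{2h}\,\alpha^{1/r}.\tag{18}$$
Let $0<\eta\le1$, and let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs. Set $f=\eta\varepsilon_i$ on the heavy label $i$ and $f=0$ on the light labels. Then $A_f=\frac\eta2\sum_{i\le d}\varepsilon_i\phi_i\phi_i^T/k$, so that
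$$\|A_f\|\le\frac12,\qquad\|A_f\|_F^2=\frac{d\eta^2}4,\qquad\mathbb E_{f,f'}\exp(n\,\mathbb E_Jff')=\cosh^d\Big(\frac{n\eta^2}{2hk}\Big).$$

First take $d=k$, $h=1$ and $\eta^2=\sqrt{k\log p}/n\le1$. By (18), the law belongs to both classes with $\gamma=4$. The inequality $\cosh x\le e^{x^2/2}$ gives (17), and
$$\|A_f\|_F^2=\frac{k^{3/2}\sqrt{\log p}}{4n}.\tag{19}$$

Next take $d=1$, $h=v_*/k$ and $\eta^2=v_*\log p/(4n)\le1$. Under (T3), $h=k^{2/(\beta-2)}$ and $h^{\beta/2}\alpha=1/2$, so (18) at $r=\beta$ is at most $4$. Under (T2), $h=\log(ek)$ and $\alpha\le e^{1-h}/2$. Since $h^{r/2}e^{-h}\le(r/(2e))^{r/2}$, the bound (18) is at most $2+\sqrt{r/2}\le4\sqrt r$ for all $r\ge2$. In either class, the inequality $\cosh x\le e^x$ gives (17), and
$$\|A_f\|_F^2=\frac{v_*\log p}{16n}.\tag{20}$$

The larger of (19) and (20) is at least $\rho/(20n)$. ∎

### B.6 A Bound on the Block Row Sums

Let $\mathcal H=\Sigma\otimes\Sigma$, and let $\mathcal T$ be the block support of $\Omega$. Kolar, Liu and Xing define $\kappa_\Sigma$ and $\kappa_{\mathcal H}$ as the largest row sums of blockwise Frobenius norms of $\Sigma$ and $(\mathcal H_{\mathcal{TT}})^{-1}$, respectively.

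The matrix $B=\Omega I_{\cdot a}I_{\cdot a}^T$ is supported on $\mathcal T$ and satisfies $\Sigma B\Sigma=I_{\cdot a}I_{\cdot a}^T\Sigma$. In vectorized form, $B_{\mathcal T}=(\mathcal H_{\mathcal{TT}})^{-1}(I_{\cdot a}I_{\cdot a}^T\Sigma)_{\mathcal T}$. Since $\mathcal H_{\mathcal{TT}}$ is symmetric, $\kappa_{\mathcal H}$ also bounds the block column sums of its inverse. Therefore
$$\sum_b\|\Omega_{ab}\|\le\sum_b\|\Omega_{ba}\|_F\le\kappa_{\mathcal H}\sum_b\|\Sigma_{ab}\|_F\le\kappa_{\mathcal H}\kappa_\Sigma .\qquad∎$$
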